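# Who Pays for Subsidized Search?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Firms subsidize a consumer's inspections with tokens that a platform sells above face value. We ask who bears this markup when firms also post product prices and privately know both their match probability and their production cost. With binary matches, independent types with positive densities, and a linear token price, the equilibria that survive a D1-type refinement correspond to those of a pricing game in which each firm has an explicit *shadow cost*. This cost does not depend on demand, on rivals, or on the density of types. It magnifies a small cost disadvantage to the order of its square root. With ex ante identical firms and a common known match value, the refined outcome is unique. If, in addition, the type density is continuous at the best type, then with many firms the platform earns order $n^{-1/3}$. In the limit, each dollar it earns costs the consumer four thirds of a dollar, whatever the markup. The extra third is spent on excess inspections.

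## 1 Introduction

Someone pays for a free look. A dealer who rewards test drives can recover the reward in the price of the car. A seller who covers the computing bill of a shopping agent can do the same at checkout. If a platform sells the tokens that fund these subsidies, its margin must come from the sellers or from their customers.

Candelas, Immorlica and Lucier (2026), henceforth CIL, model such a market. Firms privately know how likely their product is to match the consumer's need, and they compete for attention by paying part of her inspection cost $c$. A unit of subsidy costs a firm $p$. The proceeds of a sale are fixed, so product prices cannot respond to $p$.

We let firms post prices as well as subsidies, and we let them know their production costs privately. We study $p>1$. A subsidy is then a wasteful way to hand money to the consumer, since a price cut carries no markup. It is still useful as a signal, because it is paid on every inspection while the price is collected only after a match. The signal is hard to read: a generous offer may come from a firm that is likely to match, or from one that produces cheaply.

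We ask three questions. What do firms offer when they signal with two instruments and hold two pieces of private information? Is the outcome determinate? And who pays the markup?

Section 3 answers the first with a *shadow-cost principle*. Consider a firm with match probability $t$ whose production cost exceeds its lowest possible level by $k$. Its expected inspection cost per match is $x=c/t$, so a sale costs society $k+x$. In every refined equilibrium, the firm competes as if a sale cost $\gamma\ge x$, where

$$\int_x^{\gamma}\Big[1-(x/g)^{p/(p-1)}\Big]\,dg=k .$$

This holds for independent types with positive densities. It allows asymmetric firms, mixed strategies, and any bounded distribution of the consumer's values. For small $k$, we have $\gamma\approx x+\sqrt{2(1-1/p)kx}$. The market therefore gives small differences in production cost too much weight relative to match quality.

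Section 4 answers the second question for ex ante identical firms and a common known value. The refined outcome is unique, and the pool at the full subsidy found by CIL disappears.

Sections 5 and 6 answer the third question in the same setting. A higher token price strictly hurts the consumer. Suppose the type density is continuous at the best type. Without a markup, consumer surplus is within $O(n^{-1/2})$ of its competitive limit. Any markup slows this rate to $n^{-1/3}$. Platform profit, consumer loss and deadweight loss approach the proportions $3:4:1$, and the deadweight loss consists, to first order, of unnecessary inspections.

Section 7 concludes. Proofs not given in the text are in the appendices.

**Relation to the literature.** The search environment and the token price come from CIL, who build on Weitzman (1979) and Athey and Ellison (2011). We use their model but none of their results. Liu, Zhang and Wang (2026) design request fees, commissions and sponsorship when sellers' profits are private and match probabilities are public. Chawla et al. (2026) study the pricing of inspections. Neither studies signaling by sellers. That search with posted prices can be treated as discrete choice is known from Kleinberg, Waggoner and Weyl (2016), Armstrong (2017), and Choi, Dai and Kim (2018). The pricing game we arrive at is of the kind studied by Spulber (1995). What is new is the cost that enters it.

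A second strand concerns signaling through the terms of trade. Milgrom and Roberts (1986) combine prices with advertising. DeMarzo, Kremer and Skrzypacz (2005) show that bidders who choose the form of their payment are driven toward payments that are insensitive to their type. With a single firm and a known value, our subsidy follows a power law like the retention schedule of DeMarzo and Duffie (1999).

The closest work on the signaling problem is Williams (2021). In a competitive asset market, he shows that retention and liquidity together can separate sellers who differ in quality and patience. Our two instruments play a similar role. Multidimensional separation goes back at least to Quinzii and Rochet (1985), and Guerrieri and Shimer (2018) show that two-dimensional types can produce multiplicity that standard refinements do not remove. We characterize all refined equilibria of an oligopoly and compute the incidence of the signaling cost. Our proof combines the D1 deviation argument of Cho and Sobel (1990) and Ramey (1996) with a comparison argument of the kind used for viscosity solutions (Crandall and Lions, 1983).

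## 2 Environment

A consumer wants one product from one of $n$ firms. Firm $j$ privately knows its match probability $t_j\in(0,1]$ and its production cost $k_j\in[0,\bar k_j]$, which it incurs only upon a sale. Prices and values are measured net of the firm's lowest possible cost, so the lower bound of zero is a normalization.

Types are independent across firms. The pair $(t_j,k_j)$ has a positive density $f_j$, and its two coordinates may be correlated. Sections 3 and 4 also allow a known cost, $\bar k_j=0$, in which case $t_j$ has a positive density. Matches are independent given types.

The consumer must inspect a product before buying it. Inspecting firm $j$ costs $c_j>0$ and reveals whether it matches. A match is worth $u_j$, and a product that does not match is never bought. She knows $(u_1,\dots,u_n)$. To the firms this vector is random, bounded, and independent of types and matches. Let $\bar u_j>c_j$ be the top of the support of $u_j$.

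A platform sells subsidy tokens at a price $p>1$ per unit of face value. We write

$$\lambda=1-1/p,\qquad \eta=1/\lambda=p/(p-1).$$

**Timing.** Firms simultaneously post prices $\rho_j\in\mathbb R$ and subsidies $s_j\in[0,c_j]$. The consumer sees all offers and then searches. An inspection of firm $j$ costs her $c_j-s_j$ and costs the firm $ps_j$.

### 2.1 Strategies

We drop the index $j$ when discussing one firm. Put $x=c/t$ and $\sigma=s/c$. A *type* is $\theta=(x,k)\in\Theta=[c,\infty)\times[0,\bar k]$, and an *offer* is $a=(\rho,\sigma)\in\mathbb R\times[0,1]$. A strategy assigns a distribution over offers to each type. Define

$$Z(a,x)=\rho+(1-\sigma)x,\qquad m(a,\theta)=\rho-k-p\sigma x .$$

These are the consumer's expected outlay per match and the firm's expected margin per match. They satisfy

$$m(a,\theta)=Z(a,x)-k-x-(p-1)\sigma x. \tag{1}$$

A firm that is inspected with probability $q$ earns $t\,q\,m(a,\theta)$.

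As in CIL, the belief $\mu(a)$ about a firm depends only on that firm's offer. Let $\hat x(a)=c/\mathbb E_{\mu(a)}[t]$, and call $z=Z(a,\hat x(a))$ the offer's *full price*. By Weitzman (1979), it is optimal to inspect in descending order of $u_j-z_j$, skip firms with a negative index, and buy at the first match. We take the consumer to follow this rule, breaking ties uniformly and inspecting at index zero.

Given the rivals' strategies, let $Q(z)$ be the probability that a firm with full price $z$ is inspected. This *attention function* is weakly decreasing and vanishes for $z>\bar u$. It is positive whenever $\Pr(u\ge z)>0$, since with positive probability no rival matches. Write $q(a)=Q(Z(a,\hat x(a)))$.

### 2.2 Equilibrium Concept

An *equilibrium* consists of strategies and beliefs such that, almost surely, beliefs obey Bayes' rule and each firm's offer maximizes its profit. We impose neither symmetry nor pure strategies. A firm's *profit schedule* is

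$$\pi(\theta)=\sup_a q(a)\,m(a,\theta),$$

so its expected profit is $t\pi(\theta)$. The schedule takes values in $[0,\bar u]$. It is continuous, being a supremum of affine functions with bounded slopes.

### 2.3 Equilibrium Refinement

**Definition 1.** Type $\theta$ is *dominated at* $a$ if there are $q\in(0,1]$ and $\theta'\in\Theta$ with

$$q\,m(a,\theta)<\pi(\theta)\quad\text{and}\quad q\,m(a,\theta')>\pi(\theta').$$

An equilibrium is *refined* if, for every firm and every offer $a$, the belief $\mu(a)$ gives probability zero to the types dominated at $a$.

When these inequalities hold, any positive attention that makes $a$ weakly profitable for $\theta$ makes it strictly profitable for $\theta'$. The definition is thus a form of D1 (Banks and Sobel, 1987; Cho and Kreps, 1987) in which the consumer's responses are identified with positive attention levels.

We impose it at every offer. A type for which $a$ is optimal and has a nonnegative margin is never dominated at $a$. On the equilibrium path, the definition therefore only stops uninspected firms from posting offers that would lose money if inspected.

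## 3 The Shadow-Cost Principle

How does a token markup change the way firms compete? For $g\ge x$, define

$$K(x,g)=\int_x^g\big[1-(x/g')^{\eta}\big]\,dg'=g-px+(p-1)\,x\,(x/g)^{\eta-1}, \tag{2}$$

and set $K(x,g)=0$ for $g<x$. The *shadow cost* $\gamma=\gamma(x,k)$ is the unique solution $\gamma\ge x$ of $K(x,\gamma)=k$. It is continuous in the type, and its level sets have probability zero.

In the *pricing game* $\mathcal B(p)$, each firm observes its type and names a price $z_j$. The consumer sees all matches at no cost and buys from the matching firm with the highest nonnegative $u_j-z_j$, breaking ties uniformly. A sale costs the seller $\gamma$. Its payoff is $t\,Q(z)(z-\gamma)$, where $Q$ is determined by the rivals' prices exactly as before.

Let

$$H(g)=\sup_z\,(z-g)\,Q(z),\qquad h(g)=-H'(g^+).$$

The function $H$ is convex, positive below $\bar u$, and zero from $\bar u$ on. The function $h$ is weakly decreasing with values in $[0,1]$. Wherever $H$ is differentiable, $h(g)$ is the attention chosen by a firm with marginal cost $g$.

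**Theorem 1 (Shadow-Cost Principle).** *Let $p>1$.*

1. *In every refined equilibrium, the full prices form a Bayes–Nash equilibrium of $\mathcal B(p)$, and each firm's profit schedule is*
$$\pi^*(x,k)=\int_\gamma^\infty h(g)\big[1-(x/g)^\eta\big]\,dg. \tag{3}$$
*Almost surely, a firm receives positive attention if and only if $\gamma<\bar u$. In that case its offer reveals its match probability. If its full price is $z$ and $q=Q(z)$, the offer is*
$$\sigma=\frac{1}{(p-1)x}\left[\gamma-k-x+\frac1q\int_\gamma^\infty h(g)\,(x/g)^\eta\,dg\right],\qquad \rho=z-(1-\sigma)x, \tag{4}$$
*and $0<\sigma<1$.*

2. *Every Bayes–Nash equilibrium of $\mathcal B(p)$ arises in this way from a refined equilibrium, up to the prices of types that never sell.*

For intuition, consider the types that choose a given level of attention. They lie on a curve along which a lower match probability is offset by a lower production cost. Each must buy tokens to distinguish itself from those further along the curve. The curve ends at a type $(\gamma,0)$, which has no cheaper imitator and chooses its attention according to its true cost $\gamma$. Every other type on the curve therefore acts as if its own cost were $\gamma$. Equation (2) describes the curve, and demand does not appear in it.

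### 3.1 A Comparison Argument

We cannot start from a differential equation, because equilibria might involve pooling, mixing, or jumps in attention. Instead we show that two properties determine the profit schedule.

Fix a firm and its attention function. Let $\bar Q(z)=\lim_{z'\uparrow z}Q(z')$. This function is upper semicontinuous, and $H(g)=\max_z(z-g)\bar Q(z)$. Call a pair $(q,a)$ *acceptable for $x$* if $0<q\le\bar Q(Z(a,x))$. A firm known to have match probability $c/x$ could obtain attention at least $q$ with $a$, after an arbitrarily small price cut.

**Definition 2.** A continuous function $\pi:\Theta\to[0,\infty)$ is

- *attainable* if every $\theta=(x,k)$ with $\pi(\theta)>0$ has a pair $(q,a)$, acceptable for $x$, such that $q\,m(a,\cdot)\le\pi$ with equality at $\theta$;
- *stable* if, whenever $\theta=(x,k)$ maximizes $q\,m(a,\cdot)-\pi$ over $\Theta$ and $(q,a)$ is acceptable for $x$, the maximum is at most zero.

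**Lemma 1.** *If $\pi_1$ is attainable and $\pi_2$ is stable, then $\pi_1\le\pi_2$.*

*Proof.* An acceptable pair has $Z(a,x)\le\bar u$, so (1) shows that $\pi_1$ vanishes for $x\ge\bar u$. If $\pi_1-\pi_2$ is positive somewhere, it therefore has a maximum $\delta>0$ at some $\theta$. Take the pair that attainability gives at $\theta$. Then $q\,m(a,\cdot)-\pi_2\le\pi_1-\pi_2\le\delta$, with equality at $\theta$. This contradicts stability. ∎

**Lemma 2.** *The profit schedule of a refined equilibrium is stable and attainable. Moreover, $\hat x(a)=x$ almost surely on the event $\{q(a)>0,\ \sigma<1\}$.*

**Lemma 3.** *The function $\pi^*$ in (3) is stable and attainable.*

In Lemma 2, stability comes from the refinement, and attainability then follows from Bayes' rule. Applying Lemma 1 in both directions gives $\pi=\pi^*$. Appendix A recovers the offers from this equality and constructs the beliefs needed for the converse.

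### 3.2 The Size of the Distortion

**Lemma 4 (Square-root law).** *If $k=0$, then $\gamma=x$. If $k>0$, then $\gamma$ is strictly increasing in $p$, satisfies $k+x<\gamma<k+px$, and obeys*

$$\sqrt{2\lambda kx}\;\le\;\gamma-x\;\le\;k+\sqrt{2\lambda kx}.$$

The distortion $\gamma-k-x$ never exceeds $\sqrt{2kx}$, however expensive tokens become. For any fixed markup, however, its ratio to $k$ grows without bound as $k\to0$. Competition selects firms with small $k$, so this second fact governs large markets.

## 4 Uniqueness with Identical Firms

From now on there are $n\ge2$ firms with the same $c$ and $f$, and every match has the same known value $u>c$. Let

$$G(g)=\mathbb E\big[t\,\mathbf 1\{\gamma\le g\}\big]$$

be the probability that a given firm matches and has shadow cost at most $g$. It is continuous and strictly increasing on $[c,\infty)$, with $G(c)=0$ and $G<1$.

**Theorem 2.** *With identical firms and a common known value, a refined equilibrium exists, and all refined equilibria have the same outcome almost surely. Firms with $\gamma\ge u$ are not inspected. The others are visited in ascending order of $\gamma$ and make the offer (4), with*

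$$h(g)=(1-G(g))^{n-1}\,\mathbf 1\{g<u\},\qquad q=h(\gamma),\qquad z=\gamma+\frac{1}{h(\gamma)}\int_\gamma^u h(g)\,dg .$$

Here $\mathcal B(p)$ is a symmetric procurement auction, for which uniqueness is familiar (Maskin and Riley, 2003; Chawla and Hartline, 2013). Appendix B gives a short proof covering our setting.

No inspected firm offers the full subsidy. When prices are fixed, a firm at the subsidy cap has no further way to gain attention. When it can lower its price, it never reaches the cap.

## 5 Welfare and Comparative Statics

### 5.1 Welfare Accounting

For a function $\phi$ of the type, write $\langle\phi\rangle=n\,\mathbb E[t\,h(\gamma)\,\phi]$. This is the expected value of $\phi$ at the selling firm, counted as zero if there is no sale. Consumer surplus, producer surplus, welfare and the expected number of inspections are

$$CS=\langle u-z\rangle,\qquad PS=n\,\mathbb E[t\pi^*],\qquad W=\langle u-k-x\rangle,\qquad N=\langle x\rangle/c .$$

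We count the platform's profit net of the face value of its tokens, whereas CIL study gross revenue. By (1), this profit is

$$\Phi=\langle(p-1)\sigma x\rangle=W-CS-PS .$$

Assign each firm the number $\min\{\gamma,u\}$ if it matches and $u$ otherwise. Let $\gamma_{(1)}\le\gamma_{(2)}$ be the two smallest numbers. Then

$$\mathbb E\gamma_{(1)}=c+\int_c^u(1-G)^n\,dg,\qquad \mathbb E\big[\gamma_{(2)}-\gamma_{(1)}\big]=\int_c^u nG\,(1-G)^{n-1}\,dg . \tag{5}$$

By Fubini's theorem, the second integral equals $n\,\mathbb E[tH(\gamma)]=\langle z-\gamma\rangle$. Since $\langle u-\gamma\rangle=u-\mathbb E\gamma_{(1)}$, we obtain

$$CS=u-\mathbb E\gamma_{(2)} . \tag{6}$$

The *no-markup benchmark* replaces $\gamma$ by $k+x$, its limit as $p\downarrow1$. We denote the resulting values by $CS^0$, $W^0$ and $N^0$. The benchmark is first best, because $u-k-x$ is the Weitzman index of a planner who knows all types.

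### 5.2 Comparative Statics

**Theorem 3.** *In the outcome of Theorem 2, with $\bar k>0$:*

1. *The probability of a sale and consumer surplus are strictly decreasing in $p$.*
2. *The welfare loss satisfies $0\le W^0-W\le\sqrt{2\lambda\bar k u}$.*
3. *For each type with $\gamma<u$, the subsidy share $\sigma$ is strictly decreasing in $n$ and converges to $1-(x/\gamma)^{\eta-1}$.*

Part 3 differs from the fixed-price model in two ways. There, the separating subsidies rise with $n$, and the consumer inspects the most generous firm first. Here, competition lowers subsidies. Also, of two active firms with the same match probability and different costs, the costlier one is inspected later, yet it offers the larger subsidy once $n$ is large.

Private costs are what make the markup reach the consumer. If $\bar k=0$, then $\gamma=x$, so $CS$ and $W$ do not depend on $p$ and the firms bear the whole markup.

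## 6 Discussion: Token Pricing in Large Markets

A shopping agent can compare offers from very many sellers. One might expect this competition to make the platform's markup a minor friction. Instead, the markup becomes the dominant one.

Let $f_0=f(1,0)>0$ be the density at the best type, $t=1$ and $k=0$. With $\Gamma$ denoting the gamma function, put

$$\varepsilon_n=\Gamma(4/3)\left(\frac{6\,c^2\,(1-1/p)}{f_0\,n}\right)^{1/3}.$$

**Theorem 4 (Four-Thirds Law).** *In the outcome of Theorem 2, suppose that $\bar k>0$ and that $f$ is continuous at $(1,0)$. Fix $p_0>1$. As $n\to\infty$, uniformly in $p\ge p_0$,*

$$\Phi\sim\varepsilon_n,\qquad CS^0-CS\sim\tfrac43\,\varepsilon_n,\qquad W^0-W\sim\tfrac13\,\varepsilon_n,\qquad c\,(N-N^0)\sim\tfrac13\,\varepsilon_n .$$

*Moreover, $PS=O(n^{-2/3})$ and $u-c-CS^0=O(n^{-1/2})$.*

The exponents come from the shape of the set of nearly best types. Without a markup, the types whose cost is within $w$ of the best form a triangle with area of order $w^2$. With a markup, the square-root law shrinks this triangle to a cusp with area of order $w^3$. Strong competitors become much rarer.

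The winner's shadow cost then exceeds $c$ by $\varepsilon_n$ on average. The runner-up's, which determines what the consumer pays, exceeds it by $\frac43\varepsilon_n$. Of the winner's excess, one third is real inspection cost. The consumer is led to firms that are slightly cheaper to run but appreciably less likely to match.

CIL argue that token pricing causes excess search through pooling at the subsidy cap. Theorem 4 gives excess search without any pooling. It also shows that the platform earns an unbounded multiple of what all firms together would earn in the benchmark.

**Corollary 1.** *Under the assumptions of Theorem 4, for each $p>1$,*

$$\frac{\Phi(p)}{\sup_{p'>1}\Phi(p')}\;\longrightarrow\;(1-1/p)^{1/3}\qquad\text{as }n\to\infty .$$

For example, a markup of one seventh yields, in the limit, half of the most that any linear token price can earn.

## 7 Concluding Remarks

A token markup changes the ranking of firms as well as their profits. Firms compete on a shadow cost that magnifies small differences in production cost. In a large market of identical firms, this weakens competition enough that the consumer loses more than the platform collects.

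The analysis relies on binary matches, a known inspection cost, and a linear token price. As is usual with D1, the outcome also depends on the support of types, since $k$ is measured from the lowest cost the consumer considers possible. For asymmetric firms, Theorem 1 reduces existence and uniqueness to the same questions for $\mathcal B(p)$, which we do not settle. Nonlinear token tariffs and privately known inspection costs remain open.

## A Omitted proofs for Section 3

### A.1 Proof of Lemma 2

*Stability.* Suppose that $(q,a)$ is acceptable for $x$ and that $\theta=(x,k)$ maximizes $q\,m(a,\cdot)-\pi$ with value $\delta>0$. It suffices to find an offer $a'$ with full price below $Z(a,x)$ and with $q\,m(a',\theta)>\pi(\theta)$. Such an offer has a positive margin for $\theta$ and attention at least $q$, which contradicts the definition of $\pi(\theta)$.

If $\sigma=1$, beliefs do not affect the full price, and $a'=(\rho-\delta/(2q),1)$ works.

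If $\sigma<1$, take a small $\epsilon>0$ and set

$$a'=\big(\rho-\delta/q+p\epsilon(x+\epsilon),\ \sigma+\epsilon\big).$$

For every $\theta'=(x',k')$,

$$q\,m(a',\theta')-\pi(\theta')=\big[q\,m(a,\theta')-\pi(\theta')-\delta\big]+qp\epsilon\,(x+\epsilon-x').$$

This is positive at $\theta$ and negative whenever $x'>x+\epsilon$. All types with $x'>x+\epsilon$ are therefore dominated at $a'$, so $\hat x(a')\le x+\epsilon$. The full price of $a'$ is at most $Z(a',x+\epsilon)$, which tends to $Z(a,x)-\delta/q$ as $\epsilon\to0$. Hence $a'$ works for small $\epsilon$.

*Revelation.* Suppose that $a$ is optimal for $\theta$, with $q(a)>0$, $\sigma<1$ and $x<\hat x(a)$. Raise its price by $(1-\sigma)(\hat x(a)-x)$ to obtain $a'$. Then $(q(a),a')$ is acceptable for $x$, and $q(a)\,m(a',\cdot)-\pi$ has a positive maximum at $\theta$. This contradicts stability.

Thus $t\le\mathbb E[t\mid a]$ almost surely on $\{q(a)>0,\sigma<1\}$. This event is determined by $a$, so both sides have the same integral over it. Equality therefore holds almost surely on it.

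*Attainability.* By the previous step, almost surely on $\{q(a)>0\}$ the full price equals $Z(a,x)$. So almost every type with $\pi>0$ has the required pair, namely $(q(a),a)$ for an offer it makes.

By full support, any $\theta$ with $\pi(\theta)>0$ is a limit of such types $\theta_i$. Their pairs satisfy $\rho_i\in[0,\bar u]$ and $q_i\ge\pi(\theta_i)/\bar u$, so a subsequence converges to a pair with $q>0$. This pair is acceptable for $x$ because $\bar Q$ is upper semicontinuous. The remaining conditions pass to the limit by continuity. ∎

### A.2 Proof of Lemma 3

For $y\in(0,1)$, let $r(y)=\sup\big(\{0\}\cup\{g>0:h(g)>y\}\big)\le\bar u$. This is the firm's ironed marginal revenue, truncated at zero. For $g>0$ we have $h(g)=\int_0^1\mathbf 1\{g<r(y)\}\,dy$. Substituting this expression gives

$$H(\gamma)=\int_0^1\big(r(y)-\gamma\big)^+dy,\qquad \pi^*(x,k)=\int_0^1\big(K(x,r(y))-k\big)^+dy. \tag{7}$$

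For $g>0$, equation (2) gives $K_x(x,g)=-p\,[1-(x/g)^{\eta-1}]^+$, so $K(\cdot,g)$ is convex and weakly decreasing. In particular, $\pi^*$ is continuous and weakly decreasing in $x$. By (3), it is positive exactly when $\gamma<\bar u$.

Call $(q,z)$ *optimal at $\gamma$* if $0<q\le\bar Q(z)$ and $q(z-\gamma)=H(\gamma)$. For such a pair, (1) shows that the two equations

$$Z(a,x)=z,\qquad q\,m(a,\theta)=\pi^*(\theta)$$

have exactly one solution $a\in\mathbb R^2$. It is given by (4), and we denote it by $a^*(\theta,q,z)$.

**Claim 1.** *If $(q,z)$ is optimal at $\gamma(\theta)$, then $a=a^*(\theta,q,z)$ satisfies $q\,m(a,\cdot)\le\pi^*$ and*

$$1-\sigma=\frac1q\int_0^q\big(x/r(y)\big)^{\eta-1}dy\;\in(0,1]. \tag{8}$$

*Proof.* The line $g\mapsto q(z-g)$ supports $H$ at $\gamma$. Hence $r\ge\gamma$ on $(0,q)$ and $r\le\gamma$ on $(q,1)$. By (7),

$$qz=\int_0^q r\,dy,\qquad \pi^*(\theta)=\int_0^q\big(K(x,r)-k\big)\,dy .$$

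Now (1) gives $(p-1)\sigma xq=\int_0^q(r-x-K(x,r))\,dy$, which is (8) by (2). Equivalently, $-p\sigma q=\int_0^qK_x(x,r)\,dy$. For any $\theta'=(x',k')$, equation (7) and convexity yield

$$\pi^*(\theta')\ge\int_0^q\big(K(x',r)-k'\big)\,dy\ge\pi^*(\theta)-p\sigma q\,(x'-x)-q\,(k'-k)=q\,m(a,\theta').\qquad∎$$

**Claim 2.** *Let $q\in[0,1]$ and let $a$ be any offer. If $\theta=(x,k)$ maximizes $q\,m(a,\cdot)-\pi^*$ over $\Theta$ and $\gamma=\gamma(\theta)$, then*

$$q\,m(a,\theta)-\pi^*(\theta)\le q\,\big(Z(a,x)-\gamma\big)-H(\gamma).$$

*Proof.* Equations (1) and (2) give

$$m(a,\theta)-Z(a,x)+\gamma=(p-1)\,x\,\big[1-\sigma-(x/\gamma)^{\eta-1}\big]. \tag{9}$$

Consider the path $x'\mapsto(x',K(x',\gamma))$ for $x'\ge x$. It starts at $\theta$ and stays in $\Theta$, since its second coordinate lies in $[0,k]$. The shadow cost along it is $\max\{\gamma,x'\}$, so along it

$$\pi^*=\int_\gamma^\infty h(g)\big[1-(x'/g)^\eta\big]^+dg .$$

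By dominated convergence, the right derivative of this expression at $x'=x$ is $-(\eta/x)\,(H(\gamma)-\pi^*(\theta))$.

The right derivative of $m(a,\cdot)$ along the path is $p\,[1-\sigma-(x/\gamma)^{\eta-1}]$. By (9), this equals $(\eta/x)\,(m(a,\theta)-Z(a,x)+\gamma)$. Since $\theta$ is a maximizer,

$$q\,\big(m(a,\theta)-Z(a,x)+\gamma\big)+H(\gamma)-\pi^*(\theta)\le0.\qquad∎$$

We can now prove the lemma. If $\pi^*(\theta)>0$, then $H(\gamma)>0$ and an optimal pair at $\gamma$ exists. Claim 1 gives attainability. If $(q,a)$ is acceptable for $x$, then $q\,(Z(a,x)-\gamma)\le H(\gamma)$. Claim 2 gives stability. ∎

### A.3 Proof of Theorem 1

*Part 1.* Lemmas 1–3 give $\pi=\pi^*$. The following statements hold almost surely. Let $a$ be the firm's offer, $z$ its full price, and $q=Q(z)$.

If $q=0$, then $\pi^*(\theta)=0$. Hence $\gamma\ge\bar u$ and $H(\gamma)=0$, so $z$ is a best response in $\mathcal B(p)$.

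If $q>0$, then $z=Z(a,x)$ by Lemma 2, and $\theta$ maximizes $q\,m(a,\cdot)-\pi^*$ with value zero. Claim 2 gives $Q(z)(z-\gamma)\ge H(\gamma)$, so $z$ is again a best response. It follows that $\gamma\le z\le\bar u$, and the event $\gamma=\bar u$ is null.

In this case $(q,z)$ is optimal at $\gamma$, and $a$ solves the two equations defining $a^*(\theta,q,z)$. So (4) holds. We have $\sigma<1$ by (8). We have $\sigma>0$ by (4), since $\gamma\ge k+x$ and $h>0$ below $\bar u$. Lemma 2 then shows that the offer reveals $t$.

*Part 2.* Fix an equilibrium of $\mathcal B(p)$ and define each firm's $Q$, $H$ and $\pi^*$ from it. We first supply beliefs for unused offers. Domination is evaluated relative to $\pi^*$.

**Claim 3.** *For every offer $a$ there is a type $(x,k)$, undominated at $a$, such that $Q(Z(a,x))\,m(a,\cdot)\le\pi^*$.*

*Proof.* The values $q\in[0,1]$ with $q\,m(a,\cdot)\le\pi^*$ form an interval $[0,\hat q]$. If $\hat q=1$, any type will do. Suppose $\hat q<1$.

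Call $\theta$ *tight* if $m(a,\theta)\ge0$ and $\hat q\,m(a,\theta)=\pi^*(\theta)$. A tight type is undominated, because another type can strictly gain only at $q>\hat q$. We need a tight type with $Q(Z(a,x))\le\hat q$.

For $q\in(\hat q,1]$, the function $q\,m(a,\cdot)-\pi^*$ has a positive maximum. It is attained at some $\theta_q$ with $x_q\le\bar u$, since $\pi^*$ vanishes for $x\ge\bar u$ and $m$ is weakly decreasing in $x$. Then $m(a,\theta_q)>0$, and Claim 2 gives $q\,(Z(a,x_q)-\gamma_q)>H(\gamma_q)\ge0$.

Let $\theta=(x,k)$ be a limit point of $\theta_q$ as $q\downarrow\hat q$, and put $z=Z(a,x)$. Then $\theta$ is tight, $z\ge\gamma$, and $\hat q\,(z-\gamma)\ge H(\gamma)$. If $z>\gamma$, then $Q(z)\le H(\gamma)/(z-\gamma)\le\hat q$, as required.

If $z=\gamma$, then $H(\gamma)=0$, so $z\ge\bar u$ and $\pi^*(\theta)=0$. There are two cases.

- If $m(a,\theta)>0$, then (9) gives $\sigma<1$. For small $\epsilon>0$, the type $(x+\epsilon,k)$ has a positive margin and $\pi^*=0$, so it is tight. It also has $Z(a,x+\epsilon)>\bar u$, which gives zero attention.
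- If $m(a,\theta)=0$, we are done unless $Q(z)>0$. In that case $(Q(z),z)$ is optimal at $\gamma$ and $a=a^*(\theta,Q(z),z)$. Claim 1 gives $Q(z)\le\hat q$. ∎

Now let a type with $\gamma<\bar u$ that names a best response $z$ offer $a^*(\theta,Q(z),z)$. Let every other type offer $(\bar u+\bar k+1,0)$, which is never inspected. Almost surely these other types also had a negative index in $\mathcal B(p)$, so the change does not affect their rivals. They are undominated at this offer, having a positive margin and $\pi^*=0$.

Suppose that two types with $\gamma<\bar u$ make the same offer, with associated attentions $q$ and $q'$. Both have positive margins, so Claim 1 gives $q\le q'$ and $q'\le q$. Then (8) shows that they have the same $x$.

Bayes' rule therefore assigns almost every such offer its intended full price, and the attention functions are those of $\mathcal B(p)$. By Claim 1, no type earns more than $\pi^*$ from these offers. A type making one of them falls short of $\pi^*$ only at lower attention, where nobody gains, so it is undominated.

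At all remaining offers, use the point belief from Claim 3. Then no offer gives any type more than $\pi^*$, and almost every type obtains $\pi^*$. By continuity, $\pi=\pi^*$ everywhere. We have constructed a refined equilibrium. ∎

### A.4 Proof of Lemma 4

The case $k=0$ is immediate, so let $k>0$. The integrand in (2) is below one and strictly decreasing in $p$. Hence $\gamma>k+x$, and $\gamma$ is strictly increasing in $p$. The closed form in (2) gives $k>\gamma-px$.

For $g\ge x$, put $v=\eta(g-x)/x$. Bernoulli's inequality gives

$$\frac{v}{1+v}\le1-(x/g)^\eta\le v. \tag{10}$$

Let $V=\eta(\gamma-x)/x$ and $\kappa=\eta k/x$. Integrating (10) yields $V-\ln(1+V)\le\kappa\le V^2/2$.

The right inequality gives $V\ge\sqrt{2\kappa}$. With $\ell=\ln(1+V)$, the left one gives $\kappa\ge e^\ell-1-\ell\ge\ell^2/2$. Thus $V\le\kappa+\ell\le\kappa+\sqrt{2\kappa}$. Multiplying by $x/\eta$ completes the proof. ∎

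## B Omitted proofs for Section 4

**Proof of Theorem 2.** By Theorem 1, it suffices to solve $\mathcal B(p)$. Fix any equilibrium of that game. Let $S_i(z)>0$ be the probability that firm $i$ does not both match and name a price below $z$. Then $\bar Q_j(z)=\prod_{i\ne j}S_i(z)$ for $z\le u$.

For $g\in(c,u)$, let $z_j(g)$ be any maximizer of $(z-g)\bar Q_j(z)$. Adding the optimality inequalities for two costs shows that the higher cost has weakly lower attention. Its price is then weakly higher, since otherwise the other maximizer would serve it strictly better. Almost surely, types with $\gamma<u$ name maximizers and the others price above $u$. Hence

$$S_j(z)\ge1-G(g)\ \text{ for }z\le z_j(g),\qquad S_j(z)\le1-G(g)\ \text{ for }z>z_j(g). \tag{11}$$

Suppose $H_i(g)>H_j(g)$, and let $z=z_i(g)$. Evaluating firm $j$'s objective at $z$ gives

$$H_j(g)\ge H_i(g)\,\frac{S_i(z)}{S_j(z)}\ge H_i(g)\,(1-G(g)). \tag{12}$$

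The first inequality implies $S_j(z)>S_i(z)\ge1-G(g)$, so $z\le z_j(g)$ by (11). Firm $i$ thus earns more at a weakly lower price, which means $\bar Q_i(z_i(g))>\bar Q_j(z_j(g))$.

It follows that the Lipschitz function $H_i-H_j$ has a negative derivative almost everywhere on the set where it is positive. A positive gap would therefore grow as $g$ falls to $c$. But (12) bounds the gap by $G(g)H_i(g)$, which tends to zero. So all firms have the same $H$ on $(c,u)$.

Outside a countable set of costs, $H$ is differentiable and all firms have the same unique maximizer $z(g)=g+H(g)/h(g)$. If two such costs gave the same price, every firm would have an atom there. Then $Q<\bar Q$ at that price, so it would not be a best response. Thus $z(g)$ is strictly increasing and $h(g)=(1-G(g))^{n-1}$. This gives the stated prices.

Conversely, suppose that all rivals use these prices, and let $H(g)=\int_g^\infty h$. The prices increase continuously from $z(c)$ to $u$. A firm with cost $\gamma$ that names $z(g)$ earns $H(g)+(g-\gamma)h(g)\le H(\gamma)$, by convexity. The price $u$ is covered by letting $g\uparrow u$. Prices below $z(c)$ do worse than $z(c)$, and prices above $u$ earn zero. The stated prices are therefore an equilibrium. ∎

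## C Omitted proofs for Section 5

**Proof of Theorem 3.**

*Part 1.* For $g>c$, the set $\{\gamma\le g\}$ equals $\{x\le g,\ k\le K(x,g)\}$. For $x<g$, the bound $K(x,g)$ is strictly decreasing in $p$, and it is below $\bar k$ when $x$ is near $g$. Hence $G(g)$ is strictly decreasing in $p$. The probability of a sale is $1-(1-G(u))^n$, and (6) gives

$$CS=\int_c^u\Pr\big(\mathrm{Bin}(n,G(g))\ge2\big)\,dg .$$

Both are strictly increasing in $G$.

*Part 2.* Since $\gamma\ge k+x$, we have $W\ge u-\mathbb E\gamma_{(1)}$. The first-best seller has $x\le u$, so by Lemma 4 its shadow cost is at most $k+x+\sqrt{2\lambda\bar ku}$. Thus $u-\mathbb E\gamma_{(1)}\ge W^0-\sqrt{2\lambda\bar ku}$. The inequality $W\le W^0$ holds because the benchmark is first best.

*Part 3.* In (4), only the ratio $h(g)/h(\gamma)=\big((1-G(g))/(1-G(\gamma))\big)^{n-1}$ depends on $n$. For $g\in(\gamma,u)$, it decreases strictly to zero. By (2), the remaining term equals $1-(x/\gamma)^{\eta-1}$. ∎

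## D Omitted proofs for Section 6

**Proof of Theorem 4.** We allow $p\ge p_0$ to vary with $n$, which gives uniformity. Throughout, $\eta$ is bounded.

*Step 1: types near the best one.* Let $\nu$ be the type distribution weighted by $t$. In the coordinates $(x,k)$, its density is $c^2x^{-3}f(c/x,k)$, which tends to $f_0/c$ at $(c,0)$. By (10), as $w\downarrow0$,

$$K(x,c+w)=(1+o(1))\,\frac{(c+w-x)^2}{2\lambda c},$$

uniformly in $x\in[c,c+w]$ and $p\ge p_0$. Put $A=f_0/(6\lambda c^2)$. Integrating over $\{\gamma\le c+w\}$ gives

$$G(c+w)\sim Aw^3,\qquad J(w):=\int_{\gamma\le c+w}(x-c)\,d\nu\sim\tfrac14Aw^4 .$$

Integration by parts then gives

$$L(w):=\int_{\gamma\le c+w}(\gamma-c)\,d\nu=w\,G(c+w)-\int_0^wG(c+w')\,dw'\sim\tfrac34Aw^4 .$$

Since $G$ is increasing and bounded, $G(c+w)/w^3$ lies between two positive constants on $(0,u-c]$. In particular, the probability of no sale is exponentially small in $n$.

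*Step 2: order statistics.* Substitute $w=(nA)^{-1/3}y$ and apply dominated convergence. For $\alpha,i\in\{0,1\}$, with $G$ evaluated at $c+w$,

$$\int_0^{u-c}w^\alpha\,(nG)^i\,(1-G)^{n-i}\,dw\;\sim\;\tfrac13\,\Gamma\!\Big(i+\tfrac{\alpha+1}{3}\Big)\,(nA)^{-(\alpha+1)/3}. \tag{13}$$

Note that $\varepsilon_n=\Gamma(4/3)(nA)^{-1/3}$. Equations (5), (6) and (13) give

$$\langle\gamma-c\rangle\sim\mathbb E\gamma_{(1)}-c\sim\varepsilon_n,\qquad u-c-CS\sim\tfrac43\varepsilon_n,\qquad \langle(\gamma-c)^2\rangle=O(n^{-2/3}).$$

*Step 3: real costs.* Let $\omega=-dh$, a probability measure on $(c,u]$. By Fubini's theorem,

$$\langle x-c\rangle=n\int J(g-c)\,\omega(dg),\qquad \langle\gamma-c\rangle=n\int L(g-c)\,\omega(dg).$$

For each fixed $\delta>0$, the mass of $\omega$ above $c+\delta$ is $h(c+\delta)$, which is exponentially small. Since $J(w)/L(w)\to1/3$ as $w\downarrow0$, we obtain $\langle x-c\rangle\sim\varepsilon_n/3$.

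By Lemma 4, $k\le\eta(\gamma-c)^2/(2c)$, so $\langle k\rangle=O(n^{-2/3})$. Hence

$$u-c-W\sim\tfrac13\varepsilon_n,\qquad c\,(N-1)\sim\tfrac13\varepsilon_n .$$

*Step 4: profits.* By (3) and (10), $\pi^*\le(\eta/c)\int_\gamma^u(g-c)\,h(g)\,dg$. Fubini's theorem and (13) give

$$PS\le\frac\eta c\int_0^{u-c}w\,nG\,(1-G)^{n-1}\,dw=O(n^{-2/3}).$$

Therefore $\Phi=W-CS-PS\sim\varepsilon_n$.

*Step 5: the benchmark.* The ratio $\nu\{k+x\le c+w\}/w^2$ lies between two positive constants on $(0,u-c]$. Substituting $w=n^{-1/2}y$ in (5) gives $u-c-CS^0=O(n^{-1/2})$.

Next, $CS^0\le W^0\le u-c$. Also, $cN^0$ is at least $c$ times the probability of a sale and at most the benchmark value of $\mathbb E\gamma_{(1)}$. So $u-c-W^0$ and $N^0-1$ are $O(n^{-1/2})$ as well. These terms are $o(\varepsilon_n)$, and the theorem follows. ∎

**Proof of Corollary 1.** Let $e_n=\Gamma(4/3)\,(6c^2/(f_0n))^{1/3}$, so that $\Phi(p)\sim\lambda^{1/3}e_n$. By the uniformity in Theorem 4, the supremum of $\Phi(p')$ over $p'\ge8/7$ is asymptotic to $e_n$. For $1<p'\le8/7$, Theorem 3 gives

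$$\Phi(p')\le u-c-CS(p')\le u-c-CS(8/7)\sim\tfrac23\,e_n .$$

The supremum over all $p'>1$ is therefore asymptotic to $e_n$. ∎
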